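# Inverse-Inverse Reinforcement Learning. How Long Can a Strategy Be Hidden from an Efficient Adversary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In inverse-inverse reinforcement learning (I-IRL), a decision maker gives up some performance to conceal its budget constraint from an adversary who controls its utility function. *How much protection can a small sacrifice buy if the adversary knows the masking scheme and designs its probes adaptively?* We answer this for budgets made of $n$ unknown linear resource constraints on known features. The decision maker may lose a factor $\sigma>1$ of its budget, and the adversary wants the costs of its actions to within a factor $\rho$. Perturbing budget thresholds, as in the existing I-IRL scheme, is defeated in polynomial time. Without a limit on computation, polynomially many probes defeat every scheme. Nevertheless, under the learning with errors assumption, there are budgets for which an arbitrarily small loss forces an arbitrarily large error on every polynomial-time adversary. We determine the trade-off. If $\sigma^L<\rho<\sigma^{L+1}$ for an integer $L\ge1$, the worst-case time needed to defeat stationary masking is
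$$\exp\big((\ln n)^{1+1/L+o(1)}\big).$$
The upper bound is unconditional. The mask attaining the lower bound never violates its budget, and with high probability its responses pass the revealed preference test.

## I. Introduction

Consider a decision maker with limited resources and an adversary who wants to know what those limits are. The adversary sets a utility function, watches the response, and repeats. By inverse reinforcement learning (IRL), it then predicts which actions the decision maker can afford. Pattanayak, Krishnamurthy and Berry [1] introduced the defender's side of this problem under the name I-IRL. Their thesis is that a slight departure from optimal behavior can do great damage to the adversary's estimate.

The evidence in [1] concerns the margin of one revealed preference test. That paper ends with two questions: what happens when the adversary is aware of the masking, and how should it design utilities to overcome it? We treat them together. *Can a small loss force a large error on every efficient adversary, and for how long?*

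*Outline and Main Results.* Sec. II sets up the model and gives the attacks. Theorem 1 shows that threshold perturbation offers no protection beyond the size of the perturbation. It also shows that any substantial protection has to be computational. Theorem 2 constructs probes that achieve any accuracy $\rho>\sigma^L$ in time $\exp(O((\ln n)^{1+1/L}))$.

Sec. III contains the main result, Theorem 3. It gives a mask that keeps every accuracy $\rho<\sigma^{L+1}$ out of reach for almost the same number of probes. Theorem 4 combines the two bounds: the complexity exponent is a staircase with values $2,\frac32,\frac43,\dots$ and steps at the integer powers of $\sigma$. Sec. IV interprets this for a radar. Theorems 1–3 are proved in the appendix.

**Related Work.** The schemes of [1] are developed further in [2], [3]. They are designed against specified tests or detectors, and [2] leaves an adversary who is aware of the masking to future work. The tests descend from Afriat's theorem [4]. Describing behavior by known features is standard in IRL [5], and [6] studies learning unknown constraints from exactly optimal responses.

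Our budget sets are intersections of halfspaces. Kwek and Pitt [7] learn such sets from exact membership queries, and Theorem 1(a) is in their spirit. Blum et al. [8] introduced queries that are unreliable near the boundary and learned two halfspaces in that model. For learning from random examples, see the lower bounds in [9], [10] and the margin bounds in [11]. Those lower bounds do not cover an adversary who probes. Signatures make queries useless for some classes [12], but exact queries do solve our problem. To our knowledge, no earlier work determines how the complexity depends on the ratio between the error demanded of the learner and the error allowed to the responder.

Several tools are borrowed. The attack ends with polynomial threshold learning [13], applied to powers of linear forms as in [14]. Its conditioning step is related to correlation rounding [15]. The hard instance uses the inner product protocol of Aaronson and Wigderson [16], turned into vectors as in [17]. Hiding a random secret inside an oracle's tolerance by concentration appears in [18]. The new ingredients are the ladder of resource constraints in Theorem 3 and the attack that matches it step for step.

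## II. Background. Adversarial IRL Against a Masked Decision Maker

The decision maker has a public library of actions with feature vectors $x_1,\dots,x_M\in\mathbb R^m_+$. It can combine actions at any intensities, so its response $\beta$ lies in the cone $\mathcal C$ that they generate. The standard basis gives $\mathcal C=\mathbb R_+^m$, as in [1]. Its private strategy is the budget
$$g(\beta)=\max_{1\le i\le n}p_i'\beta\le 1,\qquad p_i\in\mathbb R^m_+ .$$
We assume that $m\le n$, $M\le2^n$ and $1\le g(x_l)\le B$ for all $l$, and that all entries are rationals of at most $n$ bits. The rational numbers $B,\sigma,\rho$ and the integer $L$ stay fixed as $n\to\infty$. Throughout, $\Lambda=\ln n$.

A *probe* is a finite-valued utility of the form
$$u(\beta)=\max\{Q(w):w\ge0,\ Aw\le C\beta+c\},\tag{1}$$
where $Q$ is a concave quadratic, $C,c\ge0$, and the data are rational. These utilities are monotone and concave, and they include all monotone concave piecewise linear functions. Their lexicographically first maximizer over a polytope given by a linear program can be computed in polynomial time [19]. This is the only property of (1) that the lower bound uses. Write
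$$V_u(\gamma)=\max\{u(\beta):\beta\in\mathcal C,\ g(\beta)\le\gamma\}.$$

**Definition 1 (Mask).** A *$\sigma$-mask* is a rule that answers each probe $u$ with a response $\beta\in\mathcal C$ satisfying
$$g(\beta)\le1,\qquad u(\beta)\ge V_u(1/\sigma).\tag{2}$$
Responses have bit length polynomial in $n$ and the size of $u$. The mask is *stationary* if, once its random seed is fixed, the response depends only on the current probe. It is a *threshold mask* if its $k$th response exactly maximizes $u_k$ subject to $g\le\gamma_k$, where $\gamma_k\in[1/\sigma,1]$ is chosen in any way.

The naive decision maker has $\sigma=1$. Bounded budget violations are covered by rescaling $g$. In particular, the scheme of [1, Theorem 3] is a threshold mask, with $\sigma$ the ratio of its largest threshold to its smallest.

**Definition 2 (Reconstruction).** An adversary has random access to the library, sends probes adaptively, and outputs a circuit $\hat g$ of any form. The output is *$(\rho,\delta)$-accurate* if
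$$\hat g(x_l)\le g(x_l)\le\rho\,\hat g(x_l)$$
for all but $\delta M$ actions.

### A. Adversarial IRL with Polynomially Many Probes

**Theorem 1 (Limits of masking).** *Let $\sigma\ge1$. Each of the following can be achieved with probability at least $2/3$.*

*(a) For any $\rho>\sigma$, a $(\rho,1/n)$-accurate estimate against every threshold mask, in time $\operatorname{poly}(n)$.*

*(b) A $(\sigma^2,1/n)$-accurate estimate against every $\sigma$-mask, using $\operatorname{poly}(n)$ probes and unlimited computation.*

Both attacks are non-adaptive, so they also apply when the decision maker sees all the probes before answering. The computation in (b) is an NP search. Hence an error beyond $\sigma^2$ cannot be forced on efficient adversaries if P = NP.

### B. Adversarial IRL with Purposeful Utility Functions

**Theorem 2 (Unmasking).** *Let $L\ge1$ and $\rho>\sigma^L$. There is an adversary that runs in time $\exp(O(\Lambda^{1+1/L}))$ and is $(\rho,1/n)$-accurate with probability $1-o(1)$, for every library, budget and stationary $\sigma$-mask. For $L=1$ it succeeds against all $\sigma$-masks, stationary or not.*

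The adversary asks for mixtures of actions. A mixture is expensive only if many of its components load the same resource. Conditioning on expensive mixtures therefore produces a distribution of actions in which a single resource is much more common. Each of $L-1$ such rounds costs a factor of about $\sigma$ in accuracy. After these rounds, a polynomial of degree $O(\Lambda^{1/L})$ detects the resource.

## III. Inverse IRL (I-IRL) Against Every Efficient Adversary

We use the subexponential form of Regev's learning with errors assumption [20]. For a dimension $\kappa$, let $q$ be the least prime with $q\ge\kappa^3$. Draw a uniform $\mathbf s\in\mathbb F_q^\kappa$. An LWE sample is $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e)$, where $\mathbf a\in\mathbb F_q^\kappa$ is uniform and $e\in\mathbb Z$ has probability proportional to $\exp(-\pi e^2/\kappa^2)$.

**(LWE$_\alpha$)** The largest advantage with which a circuit of size $2^{\kappa^\alpha}$ distinguishes independent LWE samples from uniform vectors tends to $0$ as $\kappa\to\infty$.

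Known attacks take time exponential in $\kappa$, so this is believed for every $\alpha<1$.

### A. Main Result. A Small Loss Forces a Large Error

**Theorem 3 (I-IRL by a decoy budget).** *Assume LWE$_\alpha$ for some $\alpha\in(\frac12,1)$. Let $\sigma>1$, $L\ge1$, $\sigma\le\rho<\sigma^{L+1}\le B$, and*
$$0<a<\frac{2\alpha-1}{1+\alpha(L-1)} .\tag{3}$$
*There is a random instance consisting of a library of $M=\lceil\exp(\Lambda^{1+a})\rceil$ actions, a budget $g$, and a stationary $\sigma$-mask. The mask runs in time polynomial in $M$ and the size of the probe. For every adversary that runs in time $\operatorname{poly}(M)$ and sends at most $\sqrt M$ probes, each of the following holds with probability $1-o(1)$.*

1. *All responses are exact utility maximizers over one fixed convex set.*
2. *The estimate $\hat g$ is not $(\rho,1/n)$-accurate.*
3. *For any fixed $\delta<1/2$, the estimate $\hat g$ is not $(\rho/\sigma,\delta)$-accurate.*

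*Discussion.* The adversary knows the distribution of the instance and the masking algorithm. It may also compute for longer than the decision maker does. By statement 1, $u_t(\beta_s)\le u_t(\beta_t)$ for all times $s,t$. The revealed preference inequalities of [1, Theorem 2] then hold with every unknown equal to one.

The integer $L$ is arbitrary. Thus, for any loss factor $\sigma>1$ and any target error, statement 3 gives budgets on which every $\operatorname{poly}(n)$-time adversary misses that target on almost half of the actions. Theorem 1(a) recovers the same budgets in polynomial time when they are not masked. The hardness is therefore created by the masking.

The budget has $L+1$ tiers of resources, each cheaper than the previous one by a factor just below $\sigma$. An adversary can find small groups of actions that share a tier-$j$ resource by chance. We arrange that *every* group of expensive actions of that size shares a tier-$(j+1)$ resource. The decision maker optimizes against a decoy budget that charges the tier-$(j+1)$ price, whether or not the adversary was lucky. It never needs to conceal more than one step of this ladder, while the adversary's uncertainty spans the whole ladder.

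### B. Exact Complexity of Defeating I-IRL

Let $e^*(\sigma,\rho)$ be the infimum of all $e$ with the following property: some adversary running in time $\exp(O(\Lambda^e))$ is $(\rho,1/n)$-accurate with probability at least $2/3$, for every library, budget and stationary $\sigma$-mask.

**Theorem 4 (Staircase law).** *Assume LWE$_\alpha$ for every $\alpha<1$. If $L\ge1$ and $\sigma^L<\rho<\sigma^{L+1}\le B$, then*
$$e^*(\sigma,\rho)=1+\frac1L=1+\Big\lfloor\frac{\ln\rho}{\ln\sigma}\Big\rfloor^{-1}.$$

*Proof.* Theorem 2 gives the upper bound. Given $e<1+1/L$, choose $a\in(0,1/L)$ with $e<1+a$. The right side of (3) tends to $1/L$ as $\alpha\to1$, so Theorem 3 applies. An adversary running in time $\exp(O(\Lambda^e))$ sends fewer than $\sqrt M$ probes for large $n$, and therefore fails. ∎

## IV. Example. I-IRL for a Radar with Several Resources

The radar in [1] maximizes its signal-to-interference-plus-noise ratio under one linear constraint $p'\beta\le\gamma_k$. At an interior optimum, the gradient of the utility is parallel to $p$ for every value of $\gamma_k$. Moving the threshold thus leaves the direction of $p$ exposed. Theorem 1(a) extends this observation to many constraints.

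Now let the radar time-share a large waveform library under $n$ private limits, such as power, heat and processing load. Suppose it accepts $\sigma=1.05$, a loss of about $0.2$ dB. Theorem 4 gives the following worst-case exponents.

| Accuracy $\rho$ sought | $1.08$ | $1.12$ | $1.25$ | $2$ |
|---|---|---|---|---|
| $L$ | $1$ | $2$ | $4$ | $14$ |
| $e^*(\sigma,\rho)$ | $2$ | $3/2$ | $5/4$ | $15/14$ |

Polynomial time corresponds to exponent $1$, which suffices against a threshold mask in every column. These statements are asymptotic, and the hard budgets are specially constructed. They describe what masking can achieve and do not certify any particular radar.

## V. Conclusion and Extensions

For budgets with many linear constraints, a small loss can force a large error on an adversary who knows the scheme and chooses the utilities. The protection is necessarily computational and lasts at most quasi-polynomially long. For stationary masks, its duration is governed by the integer part of $\ln\rho/\ln\sigma$.

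Three questions remain open. For masks with memory, our results place the exponent between $1+1/L$ and $2$, which determines it only for $L=1$. We have not determined the exponent at the points $\rho=\sigma^L$. Finally, the lower bound uses the restriction of responses to the cone of the library, and it would be useful to know whether it survives when all of $\mathbb R_+^m$ is available.

## VI. Appendix

Notation introduced in a subsection is local to it, and $n$ is assumed large. Let $D$ be the uniform distribution on the library.

We use the uniform convergence theorem [21]. For a class of sets of VC dimension $d$, a sample of size $\operatorname{poly}(d,1/\epsilon)$ estimates all their probabilities to within $\epsilon$, except with probability $\epsilon$.

For nonzero $x\in\mathcal C$, the probe $u_x(\beta)=\max\{w\ge0:wx\le\beta\}$ has $V_{u_x}(\gamma)=\gamma/g(x)$. If $\beta$ is the response, then by (2) the number $\varphi(x)=1/(\sigma u_x(\beta))$ satisfies
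$$\varphi(x)\le g(x)\le\sigma\varphi(x).\tag{4}$$
For a stationary mask we condition on the seed, so that $\varphi$ is a fixed function.

### A. Proof of Theorem 1

Draw $X_1,\dots,X_N$ from $D$. In both parts, $\hat g$ will be a maximum of at most $n$ linear forms that is accurate at every sample point. For fixed $g$, the error set of such a $\hat g$ is a fixed Boolean combination of $2n$ conditions, each affine in the coefficients of one form. These sets have VC dimension $\operatorname{poly}(n)$, so $N=\operatorname{poly}(n)$ suffices.

**Part (b).** Obtain $\varphi(X_k)$ for all $k$. Search for a budget $\tilde g$ with $\varphi\le\tilde g\le\sigma\varphi$ on the sample. One exists, namely $g$. Then $\hat g=\tilde g/\sigma$ satisfies $\hat g\le g\le\sigma^2\hat g$ on the sample.

**Part (a).** Choose $\eta\in(0,1)$ with $\sigma/(1-\eta)\le\rho$. Put $v_i=(p_i'X_k)_{k\le N}\in[0,B]^N$ and
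$$f(w)=g\Big(\sum_kw_kX_k\Big)=\max_iv_i'w .$$
Let $G=100nN^2$ and $h=\eta/(BNG)$. For each $j\le N$, draw $w=e_j+h\zeta$, where $e_j$ is the $j$th unit vector and $\zeta$ is uniform on $\{1,\dots,G\}^N$.

On any coordinate line, $f$ has fewer than $n$ breakpoints. So, except with probability $3nN^2/G=0.03$, the function $f$ is affine on all the segments $[w-he_k,w+he_k]$, for all $j$ and $k$.

Fix $j$, and let $i$ attain $f(w)$. On each segment, the difference between $f$ and the linear form $v_i$ is affine, nonnegative, and zero at the midpoint. It therefore vanishes. Also
$$v_i(j)\ge f(w)-\eta\ge(1-\eta)g(X_j).\tag{5}$$

Put $z=\sum_kw_kX_k$, $F=f(w)\le2B$ and $F_k=F+hv_i(k)$. For each $k$, send the probe
$$u(\beta)=\max\{a+b-\sigma B(a-b)^2:\ a,b\ge0,\ az+b(z+hX_k)\le\beta\}.$$
From the response, compute a maximizing pair $(a,b)$. If the mask used the threshold $\gamma$, this pair maximizes the quadratic subject to $aF+bF_k\le\gamma$. That problem has a unique solution, given by
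$$2\sigma B(a-b)=\frac{F_k-F}{F_k+F},\qquad aF+bF_k=\gamma .$$
Here $a,b>0$, because $0\le F(a-b)<1/\sigma\le\gamma$.

The first equation reveals $F_k/F$, and hence $v_i(k)/F$. The second reveals $F/(\sigma\gamma)\in[F/\sigma,F]$. Using this last number from just one of the probes, the adversary obtains $cv_i$ for some $c\in[1/\sigma,1]$.

Do this for every $j$, and among proportional vectors keep only the largest. At most $n$ vectors remain. For each, solve for a linear form that takes these values on $X_1,\dots,X_N$. By (5), the maximum $\hat g$ of these forms satisfies $g/\rho\le\hat g\le g$ on the sample. ∎

### B. Proof of Theorem 2

Choose a rational $\psi>1$ with $\sigma^L\psi^{L+1}\le\rho$, and put $c=(1-1/\psi)/(\sigma B)$. Call a distribution $\mu$ on the library *$(\theta,\lambda)$-dense* if $\mu\{x:p_i'x\ge\theta\}\ge e^{-\lambda}$ for some $i$.

**Lemma 1 (One conditioning round).** *Let $\mu$ be $(\theta,\lambda)$-dense with $\theta\ge1$, and let $\lambda'\ge2/c$. Put*
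$$s=\Big\lceil\frac{2\ln(4n)}{c\lambda'}\Big\rceil,\qquad\tau=\frac{e^{-\lambda s}}{4s}.$$
*Say that a tuple $(X_1,\dots,X_s)\sim\mu^s$ passes if $\varphi(\frac1s\sum_kX_k)\ge\theta/\sigma$. For a prefix $\pi$ of length $k<s$, let $\operatorname{acc}(\pi)$ be the probability of passing given $\pi$. Let $\mu_\pi$ be the law of $X_{k+1}$ given $\pi$ and passing. Call $\pi$ good if $\operatorname{acc}(\pi)\ge\tau$ and $\mu_\pi$ is $(\theta/(\sigma\psi),\lambda')$-dense.*

*If $k$ is uniform on $\{0,\dots,s-1\}$ and $\pi\sim\mu^k$, then $\pi$ is good with probability at least $\tau$. For good $\pi$ we have $\mu_\pi\le\mu/\tau$.*

*Proof.* The last claim is Bayes' rule. By (4), a tuple passes whenever all its entries satisfy $p_i'x\ge\theta$ for a common $i$. Hence $\operatorname{acc}(\emptyset)\ge e^{-\lambda s}$.

Let $\mathbb P^*$ be the law of the tuple conditioned on passing, and let $\pi_k$ be its prefix of length $k$. For each $k$,
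$$\mathbb P^*(\operatorname{acc}(\pi_k)<\tau)\le\tau/\operatorname{acc}(\emptyset)\le1/(4s).\tag{6}$$

Put $C_i=\{x:p_i'x\ge\theta/(\sigma\psi)\}$. By (4), every passing tuple has an $i$ for which the average of $p_i'X_k$ is at least $\theta/\sigma$. Each term is at most $B$, so at least $cs$ entries lie in $C_i$.

Fix $i$ and a set of $\lceil cs\rceil$ positions. Consider the event that, at each of these positions, $X_{k+1}\in C_i$ and $\mu_{\pi_k}(C_i)<e^{-\lambda'}$. By successive conditioning, its $\mathbb P^*$-probability is at most $e^{-\lambda'cs}$. So the probability that no $\mu_{\pi_k}$ is $(\theta/(\sigma\psi),\lambda')$-dense is at most
$$n2^se^{-\lambda'cs}\le ne^{-\lambda'cs/2}\le1/4 .$$
Together with (6), this shows that some prefix is good with $\mathbb P^*$-probability at least $1/2$. Removing the conditioning and choosing $k$ at random leaves probability at least $e^{-\lambda s}/(2s)\ge\tau$. ∎

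**Reduction to one threshold.** Put $\rho'=(\sigma\psi)^L$ and fix $\theta\in[1,B]$. Call an action *low* if $g\le\theta$ and *high* if $g\ge\rho'\theta$. We will construct a set $E_\theta$ such that, with probability $1-o(1)$,
$$D(\text{low}\cap E_\theta)\le n^{-2},\qquad D(\text{high}\setminus E_\theta)\le n^{-2}.\tag{7}$$
Do this for the constantly many values $\theta=1,\psi,\psi^2,\dots$ up to $B$. Let $\hat g(x)$ be the largest $\theta$ with $x\in E_\theta$, or $1$ if there is none. Outside the exceptional sets in (7), we have $\hat g\le g\le\rho'\psi\hat g\le\rho\hat g$. So it suffices to prove (7).

**Parameters.** Put $\lambda_0=3\Lambda$, and $\lambda_j=\Lambda^{1-j/L}$ for $1\le j<L$. Let $\tau_j$ be the value of $\tau$ in Lemma 1 for $(\lambda,\lambda')=(\lambda_{j-1},\lambda_j)$. Let $K$ be the least integer with $\psi^Ke^{-\lambda_{L-1}}\ge4$, so that $K=O(\Lambda^{1/L})$. Set
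$$\Phi=n^2\prod_{j=1}^{L-1}\tau_j^{-1},\qquad J=\lceil4n\Phi^2B^K\rceil,\qquad\epsilon=\frac1{n^2J}.$$
Let $N$ be a sample size that gives uniform convergence to within $\epsilon$ for the sets $\{P>1\}$, where $P$ is a polynomial of degree at most $K$. We require the same for their intersections with the low set, and for halfspaces. These classes have VC dimension $O((n+1)^K)$. Thus $\Phi$, $J$ and $N$ are all $\exp(O(\Lambda^{1+1/L}))$.

**Algorithm.** Start with $E=\emptyset$ and perform $J$ trials of the following form.

1. Let $\mu_0=D(\cdot\mid E^c)$. For $j=1,\dots,L-1$, draw a random prefix $\pi$ as in Lemma 1, with level $\rho'\theta/(\sigma\psi)^{j-1}$ and parameters $(\lambda_{j-1},\lambda_j)$. Set $\mu_j=(\mu_{j-1})_\pi$.
2. Draw $N$ *positive* points from $\mu_{L-1}$. Draw $N$ points from $D$, and call those with $\varphi\le\theta$ *negative*.
3. By linear programming, seek a polynomial $P$ of degree at most $K$ with $P\le1$ on the negative points, $P\le B^K$ on the positive points, and average at least $2$ over the positive points. If one exists, add $\{P>1\}$ to $E$.

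The distributions $\mu_j$ are sampled by nested rejection. To sample $\mu_j$, complete $\pi$ with draws from $\mu_{j-1}$ until the tuple passes, and return the first new entry. Abandon the trial if any rejection loop exceeds $n\Phi$ attempts. The nesting depth is $L$, so the total time is $\exp(O(\Lambda^{1+1/L}))$.

**Analysis.** By (4), every low point in the sample from $D$ is negative. So each trial adds low mass at most $\epsilon$, except with probability $\epsilon$. Summing over the trials gives the first half of (7).

Call a trial *active* if $D(\text{high}\setminus E)>n^{-2}$ at its start. In an active trial, $\mu_0\le n^2D$. One of the $n$ resources accounts for a $1/n$ share of the remaining high actions, so $\mu_0$ is $(\rho'\theta,\lambda_0)$-dense.

By Lemma 1, all the prefixes are good with probability at least $1/\Phi$. In that case $\mu_{L-1}$ is supported outside $E$, is at most $\Phi D$, and is $(\sigma\psi\theta,\lambda_{L-1})$-dense. Each rejection loop then reaches its cutoff with probability at most $e^{-n}$, which is negligible even when summed over all loops.

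Let $i$ witness the density of $\mu_{L-1}$. On the uniform convergence event, $P(x)=(p_i'x/(\sigma\theta))^K$ is feasible in step 3. Indeed, negative points have $g\le\sigma\theta$, and the average over the positive points is at least $\frac12e^{-\lambda_{L-1}}\psi^K\ge2$.

Any feasible $P$ exceeds $1$ on at least a $B^{-K}$ fraction of the positive points. Hence $\mu_{L-1}(P>1)\ge B^{-K}/2$, and $D(E)$ grows by at least $1/(2\Phi B^K)$.

An active trial therefore makes this much progress with conditional probability at least $1/(2\Phi)$. Since $D(E)\le1$, the expected number of active trials is at most $4\Phi^2B^K\le J/n$. Markov's inequality gives the second half of (7).

For $L=1$, Lemma 1 is not used. The argument then needs only (4), which holds for every $\sigma$-mask. ∎

### C. Proof of Theorem 3

**Step 1. Parameters.** Choose a rational $\sigma_0\in(1,\sigma)$ with $\sigma_0^{L+1}>\rho$. Define
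$$h_j=\sigma_0^{L+2-j}\quad(1\le j\le L+1),\qquad\eta=\frac{\sigma-\sigma_0}{6h_1}\in(0,1).$$
Condition (3) says that $\alpha(2-(L-1)a)>1+a$, and it implies $La<1$. So we can choose $\epsilon>0$ such that $\nu=a+2\epsilon$ satisfies
$$L\nu<1,\qquad\alpha\big(2-\epsilon-(L-1)\nu\big)>1+a .$$
Put
$$t_j=\lceil\Lambda^{(j-1)\nu}\rceil\quad(j\le L+1),\qquad k_j=\lceil\Lambda^{1-\epsilon-(j-1)\nu}\rceil\quad(j\le L),$$
$$t=t_{L+1},\quad r=k_L,\quad b=\Big\lfloor\frac{\Lambda}{28\ln\Lambda}\Big\rfloor,\quad\kappa=rb-1,\quad V=\lfloor n^{1/(4L)}\rfloor .$$
Let $q$ be the least prime with $q\ge\kappa^3$, and let $\xi=2r/q$. Then $r\ge\Lambda^{a+\epsilon}$, $\Lambda\le\kappa\le\Lambda^2$ and $q^b\le n^{1/4}$. Moreover,
$$k_jt_j=O(\Lambda^{1-\epsilon}),\quad k_jt_{j+1}\ge\Lambda^{1+a+\epsilon},\quad t=o(\Lambda),\quad t\xi\to0,\quad\frac{\kappa^\alpha}{\ln M}\to\infty.\tag{8}$$

**Step 2. The library.** Draw independent fair bits $y_1,\dots,y_M$ and put $Y=\{l:y_l=1\}$. The actions in $Y$ will be the expensive ones. Encrypt the bits with independent LWE samples:
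$$c_l=\big(\mathbf a_l,\ \langle\mathbf a_l,\mathbf s\rangle+e_l+y_l\lfloor q/2\rfloor\big)\in\mathbb F_q^{rb}.$$
Split a vector $c\in\mathbb F_q^{rb}$ into $r$ blocks of length $b$. Let $\hat c:\mathbb F_q\to\mathbb F_q^b$ be the polynomial map of degree less than $r$ that takes these blocks as its values at $1,\dots,r$. Let $\hat s$ be the corresponding map for $(-\mathbf s,1)$.

The polynomial $f_l(z)=\langle\hat s(z),\hat c_l(z)\rangle$ has degree at most $2r-2$, and
$$f_l(1)+\dots+f_l(r)=e_l+y_l\lfloor q/2\rfloor .$$
Call a polynomial $f$ of degree at most $2r-2$ *accepting* if $f(1)+\dots+f(r)$ has a representative in $(q/4,3q/4)$.

For each action $l$, tier $j\le L$ and index $i\in[k_j]$, draw an independent uniform *tag* $v_{lji}\in[V]$. The elements of $[k_j]\times[V]$ are called *$j$-cells*. Action $l$ occupies the $k_j$ cells $(i,v_{lji})$.

The features are indexed by
$$\Omega=\mathbb F_q\times\mathbb F_q^b\times\prod_{j\le L}([k_j]\times[V]),\qquad|\Omega|\le n^{1/2+o(1)}\le n .$$
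We view nonnegative vectors as measures on $\Omega$ and write $|\beta|=\beta(\Omega)$. The feature vector $x_l$ is the law of
$$\big(z,\ \hat c_l(z),\ (i_j,v_{lji_j})_{j\le L}\big),$$
where $z\in\mathbb F_q$ and $i_j\in[k_j]$ are independent and uniform. The library depends only on the $c_l$ and the tags.

**Step 3. The budget.** For each $j\le L$, draw an independent uniformly random table $T_j:[k_j]\times[V]\to\mathbb F_q$. Write a point of $\Omega$ as $(z,\mu,(i_j,v_j)_{j\le L})$. For $j\le L$, the *tier-$j$ sets* are
$$A=\big\{\langle\hat s(z),\mu\rangle\in\{f(z):f\in F\}\ \text{ and }\ T_j(i_j,v_j)\in Z_{i_j}\big\}.$$
Here $F$ is any set of at most $t_j$ accepting polynomials, and $Z_1,\dots,Z_{k_j}$ are any subsets of $\mathbb F_q$ of size at most $t_j$. Tier $L+1$ consists of the single set $\{\langle\hat s(z),\mu\rangle\ne0\}$. Define
$$g(\beta)=\max_{j\le L+1}\ \max_{A\text{ in tier }j}\ \big[\,|\beta|+(h_j-1)\beta(A)\big].$$
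By (8), tier $j\le L$ has at most $q^{2rt_j}(q+1)^{k_jt_j}=n^{o(1)}$ choices of $(F,Z)$. So $g$ has at most $n$ constraints, and $1\le g(x_l)\le h_1\le B$.

**Lemma 2 (Typical instances).** *With probability $1-o(1)$, the following all hold. None of them involves the tables.*

*(i) The $c_l$ are distinct, and $f_l$ is accepting exactly when $l\in Y$.*

*(ii) We have $|Y|=(\frac12+o(1))M$. At least $\theta M$ actions have $f_l=0$, where $\theta=q^{-2r}/4=n^{-o(1)}$.*

*(iii) For each $j\le L$ and each set $E$ of at most $\eta^2k_jt_{j+1}/4$ $j$-cells, fewer than $\eta t_{j+1}$ actions occupy $\eta k_j$ or more cells of $E$.*

*Proof.* (i) A collision has probability at most $M^2q^{-\kappa}$. Some $|e_l|$ exceeds $q/8$ with probability at most $M\exp(-\Omega(\kappa^4))$. Both bounds tend to zero.

(ii) Condition on $\mathbf s$, which makes the actions independent. The event $y_l=e_l=0$ has probability at least $1/(2q)$. Given this event, $f_l$ is a linear function of the uniform vector $\mathbf a_l$, with values in a space of dimension $2r-1$. Hence $\mathbb P(f_l=0)\ge q^{-2r}/2$. Chebyshev's inequality gives both claims.

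(iii) Write $k=k_j$ and $N=\lceil\eta t_{j+1}\rceil$. Since $|E|\le\Lambda^2$, a given action occupies at least $\eta k$ cells of a given $E$ with probability at most
$$2^k(|E|/V)^{\eta k}\le V^{-3\eta k/4}.$$
The number of sets $E$ is at most $(kV+1)^{\eta kN/4}\le V^{\eta kN/2}$. A union bound over $E$ and over $N$ actions gives failure probability at most $(MV^{-\eta k/4})^N$. This tends to zero because $k\ln V=\Omega(\Lambda^{1+a+\epsilon})$. ∎

Call an instance *typical* if (i)–(iii) hold. On other instances, let the decision maker respond naively. In Steps 4 and 5 the instance is typical.

**Step 4. Costs and the decoy.** Two distinct polynomials of degree at most $2r-2$ agree on at most a $\xi$ fraction of $\mathbb F_q$. We use two consequences of the construction.

- **(P1)** For any $j\le L+1$ and any set of at most $t_j$ actions in $Y$, some tier-$j$ set $A$ has $x_l(A)\ge1-\xi$ for all of them. For $j\le L$, put their polynomials in $F$ and their table values in the sets $Z_i$, which gives $x_l(A)=1$. For $j=L+1$, use the fact that accepting polynomials are nonzero.
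- **(P2)** If $l\notin Y$ and $A$ is in a tier $j\le L$, then $x_l(A)\le t\xi$. This holds because $f_l\notin F$.

It follows that, whatever the tables are,
$$g(x_l)=h_1\ \text{ if }l\in Y,\qquad g(x_l)\le\sigma_0\ \text{ if }l\notin Y,\qquad g(x_l)=1+o(1)\ \text{ if }f_l=0 .\tag{9}$$

Let $S_l=\{\mu=\hat c_l(z)\}\subset\Omega$. Define the *decoy budget* $d_Y$ by
$$H_j(\beta)=\sum_{l\in Y}\Big(\beta(S_l)-\frac{2|\beta|}{t_j}\Big)_+,\qquad d_Y(\beta)=\max_{2\le j\le L+1}\big[\,|\beta|+(h_j-1)H_j(\beta)\big].$$
It is convex and positively homogeneous. It can be computed from the library and $Y$, without $\mathbf s$ or the tables.

Let $\beta=\sum_lw_lx_l$ with $w\ge0$ and $|\beta|=\sum_lw_l=1$. Because the $c_l$ are distinct,
$$w_l\le\beta(S_l)\le w_l+\xi .\tag{10}$$
Call $l$ *$j$-heavy* for $\beta$ if $\beta(S_l)>2|\beta|/t_j$. Since $\xi\le1/t_j$, such an action has $w_l>1/t_j$. So fewer than $t_j$ actions are $j$-heavy. This count uses only the distinctness of the $c_l$.

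**Lemma 3 (The decoy never overcharges).** *For all $\beta\in\mathcal C$, we have $H_j(\beta)\le|\beta|$ and $d_Y(\beta)\le g(\beta)$.*

*Proof.* Normalize $|\beta|=1$. By (10), a $j$-heavy action in $Y$ contributes at most $w_l-\xi\le(1-\xi)w_l$ to $H_j$. Applying (P1) to these actions gives a tier-$j$ set $A$ with $H_j(\beta)\le\beta(A)\le1$. ∎

**Lemma 4 (The decoy rarely undercharges by more than $\sigma$).** *Fix everything except the tables, and fix $\beta\in\mathcal C$. Then $g(\beta)\le\sigma d_Y(\beta)$ with probability at least $1-1/M$.*

*Proof.* Normalize $|\beta|=1$ and fix $j\le L$. Write $k=k_j$, $\tau=t_{j+1}$ and $\bar w_l=\min(w_l,2/\tau)$. Give each $j$-cell the weight
$$W(i,v)=\frac1k\sum_{l:\,v_{lji}=v}\bar w_l .$$
These weights sum to at most one.

Split $w_l$ as $(w_l-2/\tau)_++\bar w_l$. Bound the first part using (10) when $l\in Y$ and (P2) when $l\notin Y$. For every tier-$j$ set $A$, this gives
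$$\beta(A)\le H_{j+1}(\beta)+t\xi+\sum_{(i,v)}W(i,v)\,\mathbf 1\{T_j(i,v)\in Z_i\}.\tag{11}$$

Let $E$ be the set of cells with $W>4/(\eta^2k\tau)$, so that $|E|\le\eta^2k\tau/4$. By Lemma 2(iii), all but at most $\eta\tau$ actions have less than an $\eta$ fraction of their cells in $E$. Therefore
$$W(E)\le\eta+\eta\tau\cdot\frac2\tau=3\eta .$$

Now fix $Z_1,\dots,Z_k$. The terms of the sum in (11) that come from cells outside $E$ are independent. Their total mean is at most $t/q\le\eta$, and their squared ranges sum to at most $4/(\eta^2k\tau)$. By Hoeffding's inequality, their sum exceeds $2\eta$ with probability at most $\exp(-\eta^4k\tau/2)$.

By (8), a union bound over the at most $n$ choices of $(j,Z)$ leaves a failure probability below $1/M$. Outside this event, and since $t\xi\le\eta$, every set $A$ in a tier $j\le L$ satisfies $\beta(A)\le H+6\eta$, where $H=H_{j+1}(\beta)\le1$. Using $h_j=\sigma_0h_{j+1}$ and $d_Y(\beta)\ge1$,
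$$\begin{aligned}1+(h_j-1)\beta(A)&\le1+(h_j-1)H+6\eta h_1\\&=\sigma_0\big[1+(h_{j+1}-1)H\big]-(\sigma_0-1)(1-H)+(\sigma-\sigma_0)\\&\le\sigma d_Y(\beta).\end{aligned}$$
The constraint in tier $L+1$ has value at most $\sigma_0\le\sigma d_Y(\beta)$. ∎

**Step 5. The mask.** Let $\beta_Y(u)$ be the lexicographically first maximizer of $u$ over
$$P_Y=\{\beta\in\mathcal C:\sigma d_Y(\beta)\le1\}.$$
The decision maker answers $\beta_Y(u)$ if $g(\beta_Y(u))\le1$. Otherwise it gives the lexicographically first naive response.

By Lemma 3, $P_Y$ contains $\{\beta\in\mathcal C:g(\beta)\le1/\sigma\}$. So this rule is a stationary $\sigma$-mask. The polytope $P_Y$ is described by a linear program of size $\operatorname{poly}(M)$, and its facets have bit length $\operatorname{poly}(n)$. This gives the required bounds on running time and response length.

In the *ideal game*, every probe is answered by $\beta_Y(u)$. Its transcript is independent of the tables. Apply Lemma 4 to each of its at most $\sqrt M$ responses. With probability $1-o(1)$ they all satisfy $g\le1$, and then the real and ideal games coincide. This proves statement 1.

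**Step 6. The ideal game reveals few bits.** For a fixed number $\Theta$, define
$$\Delta=\sum_{l=1}^M(-1)^{y_l}\,\mathbf 1\{\hat g(x_l)<\Theta\}.$$

**Lemma 5.** *Suppose the ideal game is played with distinct $c_l$ and with a library that is independent of the fair bits $y_l$. Then $\mathbb E|\Delta|\le(n+1)\sqrt M$.*

*Proof.* Fix the library and the adversary's coins. We compute the responses while inspecting the bits only when needed. Let $Y'$ be the set of inspected actions found to be in $Y$.

Given a probe $u$, compute $\beta=\beta_{Y'}(u)$ and inspect all its $(L+1)$-heavy actions. There are fewer than $t$ of them, and they include the $j$-heavy actions for every $j$. If a new member of $Y$ is found, update $Y'$ and repeat. Otherwise stop.

On stopping, $d_Y(\beta)=d_{Y'}(\beta)$, so $\beta\in P_Y$. Since $P_Y\subset P_{Y'}$, it follows that $\beta=\beta_Y(u)$.

The uninspected bits remain independent and fair, so each pass stops with conditional probability at least $2^{-t}$. By (8), the expected number of bits inspected in the whole game is at most $\sqrt M\,t2^t\le n\sqrt M$. The output $\hat g$ is determined by the inspected bits. The remaining terms of $\Delta$ therefore have independent random signs, and their sum has expected absolute value at most $\sqrt M$. ∎

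**Step 7. Reduction to LWE.** Given $M$ challenge samples, draw the bits $y_l$ and the tags. Form $c_l$ by adding $y_l\lfloor q/2\rfloor$ to the last coordinate of the $l$th sample. Reject if two of the $c_l$ coincide. Otherwise play the ideal game against the adversary, and accept if $\Delta\ge\theta M/2$.

This test needs neither $\mathbf s$ nor the tables. It has circuit size $\operatorname{poly}(M)$, which is below $2^{\kappa^\alpha}$ by (8).

If the samples are uniform, the library is independent of the bits. Since $\theta\sqrt M/n\to\infty$, Lemma 5 and Markov's inequality show that the test accepts with probability $o(1)$. By LWE$_\alpha$, the same holds for LWE samples. By Step 5, it follows that in the real game, for each fixed rational $\Theta$,
$$\mathbb P(\Delta\ge\theta M/2)=o(1).\tag{12}$$

Take $\Theta=h_1/\rho>1$, and suppose $\hat g$ is $(\rho,1/n)$-accurate on a typical instance. By (9), accurately estimated actions in $Y$ have $\hat g\ge\Theta$. Accurately estimated actions with $f_l=0$ lie outside $Y$ and have $\hat g<\Theta$. Hence
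$$\Delta\ge\theta M-M/n\ge\theta M/2 .$$
By (12), this has probability $o(1)$, which proves statement 2.

Finally, take $\Theta=\sigma h_1/\rho>\sigma_0$, and suppose $\hat g$ is $(\rho/\sigma,\delta)$-accurate on a typical instance. By (9), an accurately estimated action has $\hat g<\Theta$ exactly when it lies outside $Y$. Hence
$$\Delta\ge M-|Y|-\delta M=\big(\tfrac12-\delta-o(1)\big)M\ge\theta M/2 .$$
By (12), this also has probability $o(1)$, which proves statement 3. ∎
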